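\documentclass[letterpaper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{mydef}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\fvct}{\operatorname{fvct}}
\newcommand{\kl}{\underline{k}}
\newcommand{\ku}{\overline{k}}

\begin{document}
\title{On Monotonic Convergence in Heterogeneous Opinion Networks: A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits a theorem of Mirtabatabaei and Bullo on the heterogeneous Hegselmann--Krause model, according to which five conditions on the initial opinions guarantee constant topology and monotonic convergence. The theorem is false as printed: we give counterexamples with four and with six agents. We prove that, under the five conditions, the conclusion holds if and only if two further conditions hold, both of which can be checked in finitely many steps. They are automatic when each closed-minded component is in consensus and no open-minded agent starts at its final value. The proof is short and self-contained, and it covers every instance in which the printed theorem is true. Instead of re-establishing the hypotheses after each update, it applies them to the powers of one fixed matrix.
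\end{abstract}

\section{Introduction}
``Different agents may be more or less open-minded'' \cite{HOW}. When they are, one agent can listen to another without being heard in return, and it becomes difficult to tell whether the network of influence will ever stop changing. Averaging over a fixed network was studied by French \cite{French} and Harary \cite{Harary}. In the model of Hegselmann and Krause (HK) \cite{HK} the network depends on the opinions, because each agent averages only those within a confidence bound of its own. With a common bound, a fixed state is reached in finite time \cite{Dittmer,BHT}. The heterogeneous HK (htHK) model, in which each agent has its own bound, was investigated by Lorenz \cite{Lorenz}.

Mirtabatabaei and Bullo \cite{MB,MB12} conjectured that the topology of every htHK trajectory is eventually constant. Hegarty, Ognissanti and Wedin \cite{HOW} disproved this conjecture, as well as parts of a theorem on leader groups \cite[Theorem 6.4]{MB12}, and Etesami and Touri \cite{ET} then found a trajectory that does not converge. Sufficient conditions are therefore needed, and \cite{MB} offers two. The first concerns neighborhoods of equilibria and is proved in \cite[Theorem 4.4]{MB12}. The second, \cite[Theorem III.3]{MB}, also asserts that the convergence is monotonic. It is the one theorem whose proof is given in \cite{MB}, and it is our subject. We know of no other proof of it, and of no earlier correction.

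The printed statement cannot be proved, because it is false. Our contributions are as follows. (1) We give two counterexamples, one of which persists under small perturbations of the opinions and bounds. (2) Under the five printed hypotheses, we show that the conclusion is equivalent to two additional conditions, so that no correct instance of the theorem is lost. We also give simple criteria for these two conditions. (3) We simplify the proof. The argument of \cite{MB} carries all five hypotheses from one step to the next, including an inequality that involves a minimum over three parameters. We observe that one of these parameters can be taken to be the time. The hypotheses are then needed only at the initial opinion vector. Remark~\ref{rem:compare} lists the ideas that we retain from \cite{MB}.

Section~\ref{model} recalls the model. Section~\ref{convergence} states the corrected theorem and presents the counterexamples, and Section~\ref{conclusion} concludes. The proofs, which rely on no result of \cite{MB} or \cite{MB12}, are in the Appendix.

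\section{Heterogeneous HK Dynamics}\label{model}
We use the terminology of \cite{MB}. Agents $1,\dots,n$ have confidence bounds $r_1,\dots,r_n>0$. At the opinion vector $y\in\real^n$, the \emph{children} of $i$ are the elements of
\[
\N_i(y)=\{j : |y_i-y_j|\le r_i\},
\]
among them $i$ itself. The \emph{proximity digraph} $G_r(y)$ has an edge from each agent to each of its children. The matrix $A(y)$ has entries $a_{ij}=1/|\N_i(y)|$ for $j\in\N_i(y)$ and $a_{ij}=0$ otherwise. The htHK system is
\begin{equation}\label{system}
x(t+1)=A(x(t))\,x(t).
\end{equation}

\subsection{Classes of Agents}
The \emph{successors} of $i$ are the agents reachable from $i$ by a directed path, including $i$. A strongly connected component of $G_r(y)$ is a \emph{sink} if no edge leaves it. A sink that is a complete digraph is a \emph{closed-minded component}, and its agents are closed-minded. Agents that lie in no sink are \emph{open-minded}. A \emph{WCC} is a weakly connected component of the whole digraph $G_r(y)$.

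\subsection{Frozen Trajectory and Final Value}
Fix $y$ and write $A=A(y)$, $G=G_r(y)$ and $\N_i=\N_i(y)$. All graph terms refer to $G$ from now on. Define the \emph{frozen trajectory} and the \emph{final value at constant topology} by
\[
u(t)=A^ty,\qquad z=\fvct(y)=\lim_{t\to\infty}u(t).
\]
The limit exists by the standard fact that the powers of a row-stochastic matrix with positive diagonal converge. Clearly $Az=z$. We put
\[
\Delta=y-z,\qquad d(t)=u(t)-z=A^t\Delta .
\]

\begin{proposition}[Role of the closed-minded agents]\label{prop:closed}
Assume that $G_r(z)=G$.
\begin{enumerate}[(a)]
\item Every sink $C$ is closed-minded. For $l\in C$ and $t\ge1$, both $u_l(t)$ and $z_l$ equal the mean of $y$ over $C$.
\item For every agent $i$ and every $t\ge0$,
\begin{equation}\label{recursion}
d_i(t+1)=\sum_{j\ \mathrm{open\text{-}minded}}a_{ij}\,d_j(t).
\end{equation}
\item If $i$ and $j$ lie in different WCC's and $z_i<z_j$, then $z_i+r_i<z_c\le z_j$ for some closed-minded $c$. The mirror image of this statement holds if $z_i>z_j$.
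\end{enumerate}
\end{proposition}

\section{Monotonic Convergence of htHK Systems}\label{convergence}
In this section we state the hypotheses of \cite{MB}, add the two that are missing, and show that neither addition can be omitted. The word ``between'' always includes the endpoints. A trajectory \emph{converges monotonically} to $z$ if it converges to $z$ and $x_i(t+1)$ lies between $x_i(t)$ and $z_i$ for all $i$ and $t$.

\subsection{The Corrected Theorem}
\begin{mydef}[Per-step convergence factors]
An agent $i$ is \emph{moving} if it is open-minded and $\Delta_i\ne0$. Its \emph{per-step convergence factor} is $k_i=d_i(1)/\Delta_i$. We denote by $\kl_i$ and $\ku_i$ the least and the greatest $k_j$ over the moving successors $j$ of $i$.
\end{mydef}

The hypotheses of \cite[Theorem III.3]{MB} are the following.
\begin{enumerate}[(i)]
\item $G_r(z)=G$.
\item If $y_i\ge y_j$, then $z_i\ge z_j$.
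\item Each $u_i(1)$ lies between $y_i$ and $z_i$.
\item If $i,j$ are open-minded and $j\in\N_i$, then $\Delta_i\Delta_j\ge0$.
\item Let $i,j$ be moving agents in one WCC. If they have the same open-minded children, then $k_i=k_j$. Otherwise, labelling them so that $\Delta_i\ge\Delta_j$ and writing $\kl=\min\{\kl_i,\kl_j\}$ and $\ku=\max\{\ku_i,\ku_j\}$,
\begin{equation}\label{kbound}
\ku-\kl\le\min\{1-\ku,\kl\}\,
\inf_{\alpha,\beta,m}\Big|1-\frac{\alpha^m\Delta_j}{\beta^m\Delta_i}\Big|,
\end{equation}
where $\alpha\in[\kl_j,\ku_j]$, $\beta\in[\kl_i,\ku_i]$ and $m\in\mathbb{Z}_{\ge0}$.
\end{enumerate}
The infimum is written as a minimum in \cite{MB}. By \eqref{recursion}, (iv) and (iii), every moving agent has $0<a_{ii}\le k_i\le1$, so the quotient in \eqref{kbound} is well defined. The two additional conditions are these.
\begin{enumerate}
\item[(vi)] If $i$ is closed-minded, then $\N_i(Ay)=\N_i$.
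\item[(vii)] If $i$ is open-minded and $\Delta_i=0$, then $(A^t\Delta)_i=0$ for $0\le t<n$.
\end{enumerate}

\begin{lemma}[Monotonic opinions and gaps]\label{lem:monotone}
Assume (i), (iii), (iv), (v) and (vii). Then, for all $t\ge0$:
\begin{enumerate}[(a)]
\item for every agent $i$, $d_i(t+1)$ lies between $0$ and $d_i(t)$;
\item if $i,j$ are open-minded agents in one WCC and $g=d_i-d_j$, then $g(t+1)$ lies between $0$ and $g(t)$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Constant topology and monotonic convergence]\label{thm:main}
Let $y$ satisfy (i)--(v), and let $x(t)$ solve \eqref{system} with $x(0)=y$. The following are equivalent:
\begin{enumerate}[(a)]
\item $G_r(x(t))=G_r(y)$ for all $t\ge0$, and $x(t)$ converges monotonically to $\fvct(y)$;
\item $y$ satisfies (vi) and (vii).
\end{enumerate}
\end{theorem}

Statement (a) is the conclusion claimed in \cite{MB}. The additional conditions can often be settled by inspection.

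\begin{corollary}[Criteria for the additional conditions]\label{cor:criteria}
Let $y$ satisfy (i)--(v). Statement (a) of Theorem~\ref{thm:main} holds provided that
\begin{enumerate}
\item[(vi$'$)] in each closed-minded component, the opinions $y_l$ are all equal or the bounds $r_l$ are all equal; and
\item[(vii$'$)] no open-minded agent $i$ with $\Delta_i=0$ has open-minded children $j,l$ with $\Delta_j\Delta_l<0$.
\end{enumerate}
\end{corollary}

Condition (vi$'$) holds whenever $y$ is reached by a step of \eqref{system} that leaves the digraph unchanged. Condition (vii$'$) is vacuous when every open-minded agent is moving.

\subsection{Necessity of the Correction}
\begin{example}[Condition (vi) cannot be omitted]\label{ex:one}
Let
\[
y=[0\;\;8\;\;20\;\;64]^T,\qquad r=[19.5\;\;9\;\;50\;\;1]^T.
\]
The closed-minded components are $\{1,2\}$ and $\{4\}$, and agent~3 listens to everyone. Hence $z=[4\;\;4\;\;24\;\;64]^T$ and $x(1)=[4\;\;4\;\;23\;\;64]^T$, from which (i)--(iii) are read off. Agent~3 is the only open-minded agent and $\Delta_3\neq0$, so (iv), (v) and (vii) are trivial.

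However, $x_3(1)-x_1(1)=19<r_1$, so agent~1 acquires a new child at time~1. Then $x(2)=[\frac{31}{3}\;\;4\;\;\frac{95}{4}\;\;64]^T$ and $\min_i x_i(3)=\frac{43}{6}>4$. The least opinion never decreases, so $x(t)$ does not even converge to $z$. No distance involved equals the relevant bound, and the failure therefore persists under small perturbations of $y$ and $r$. The gap in \cite{MB} is in case~4 of its proof, which checks the bound of the open-minded agent but not that of the closed-minded one.
\end{example}

\begin{example}[Condition (vii) cannot be omitted]\label{ex:two}
Let
\begin{align*}
y&=[0\;\;59\;\;120\;\;130\;\;181\;\;290]^T,\\
r&=[1\;\;65\;\;1\;\;160\;\;115\;\;1]^T.
\end{align*}
Agents 1, 3 and 6 listen only to themselves, agent~4 listens to everyone, $\N_2=\{1,2,3\}$, and $\N_5=\{3,4,5,6\}$. Thus
\begin{align*}
z&=[0\;\;60\;\;120\;\;130\;\;180\;\;290]^T,\\
\Delta&=[0\;\;{-1}\;\;0\;\;0\;\;1\;\;0]^T,\\
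d(1)&=[0\;\;{-\tfrac13}\;\;0\;\;0\;\;\tfrac14\;\;0]^T,
\end{align*}
and (i)--(iv) and (vi) hold. The moving agents are 2 and 5, with $k_2=\frac13$ and $k_5=\frac14$. The left side of \eqref{kbound} is $\frac1{12}$, and the right side is at least $\frac14$ because $\Delta_2\Delta_5<0$. So (v) holds too.

However, $x_4(0)=z_4=130$ while $x_4(2)=130-\frac1{72}$. Monotonicity fails, and agent~4 loses agent~6 as a child at time~2. The gap in \cite{MB} is the inference, in the proof of its Lemma~III.2, that (iv) gives the $\Delta_j$ of the open-minded children of $i$ a common sign. This inference needs $\Delta_i\ne0$.
\end{example}

\begin{remark}[Comparison with the original argument]\label{rem:compare}
Four ideas in the Appendix come from \cite{MB}: writing a convergence factor as a weighted mean, which is done there for one step; the splitting \eqref{split}; averaging over a closed-minded component; and using closed-minded agents to keep WCC's apart. The simplification comes from writing the weighted mean for $t$ steps at once and setting $m=t$ in \eqref{kbound}. This removes the verification of (i)--(v) at later times, and with it the time-dependent intervals of factors and the comparison of successive minima. We also need no case distinction on the signs of $\Delta_i$ and $\Delta_j$, no block formula for $\fvct$, and no sensing ranges.
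\end{remark}

\section{Conclusion}\label{conclusion}
Under the five hypotheses of Mirtabatabaei and Bullo, constant topology and monotonic convergence can fail for exactly two reasons: a closed-minded agent changes its children at the first step, or an open-minded agent that starts at its final value is pulled away from it. When both are excluded, the conclusion follows from the powers of the initial matrix. Hypothesis (v) enters the proof only through Lemma~\ref{lem:monotone}(b), and it would be useful to find a less restrictive test for the monotonicity of the gaps.

\appendix

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
We read the edges of $G$ from $z$, and use that $z_l$ is the mean of $z$ over the children of $l$.

(a) An agent that maximizes $z$ over $C$ shares its value with all its children. By strong connectivity $z$ is constant on $C$, so $C$ is complete. Hence $A$ replaces the opinions in $C$ by their mean, which then stays fixed.

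(b) By (a), $d(t)$ sums to zero over each sink $C$, also for $t=0$. As $z$ is constant on $C$, the weights $a_{il}$, $l\in C$, are equal. So $C$ contributes nothing to $(Ad(t))_i$.

(c) In the WCC of $j$, choose $c$ with the least $z_c>z_i$. Then $z_i+r_i<z_c\le z_j$. An agent $l$ with $z_l=z_c$ belongs to this WCC. It has no child of smaller value, since that value would be at most $z_i$, making $i$ a child of $l$. As $z_l$ is a mean, $l$ has no child of greater value either. Thus $\{l:z_l=z_c\}$ is a closed-minded component. The mirror statement follows on replacing $y$ by $-y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
(a) If $i$ is closed-minded, then $d_i(t)=0$ for $t\ge1$. If $i$ is open-minded and $\Delta_i=0$, then $d_i(t)=0$ for all $t$, by (vii) and the Cayley--Hamilton theorem. Now let $i$ be moving, and let $Q$ be the principal submatrix of $A$ on the moving agents. By \eqref{recursion},
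\[
d_i(t)=\sum_j (Q^t)_{ij}\Delta_j,\qquad
d_i(t+1)=\sum_j (Q^t)_{ij}\Delta_j\,k_j .
\]
If $(Q^t)_{ij}>0$, then a path of moving agents leads from $i$ to $j$, so $\Delta_j$ has the sign of $\Delta_i$ by (iv). Also $(Q^t)_{ii}>0$. Hence $d_i(t)\ne0$, and the quotient of the two sums is a weighted mean of the factors of moving successors of $i$:
\begin{equation}\label{ratio}
d_i(t+1)/d_i(t)\in[\kl_i,\ku_i]\subset(0,1].
\end{equation}

(b) If $\Delta_i$ or $\Delta_j$ is zero, then $d_i$ or $d_j$ vanishes identically and (a) applies. So let both agents be moving.

If they have the same open-minded children, then \eqref{recursion} gives $|\N_i|\,d_i(t)=|\N_j|\,d_j(t)$ for $t\ge1$. Dividing the case $t=1$ by $k_i=k_j$ gives the case $t=0$. Thus $g$ is a constant multiple of $d_i$, and (a) applies again.

Otherwise, label the agents as in (v) and fix $t$. By \eqref{ratio}, $d_i(t)=\beta^t\Delta_i$ and $d_j(t)=\alpha^t\Delta_j$ for some $\beta\in[\kl_i,\ku_i]$ and $\alpha\in[\kl_j,\ku_j]$. Taking $m=t$ in \eqref{kbound} gives
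\[
(\ku-\kl)\,|d_i(t)|\le\min\{1-\ku,\kl\}\,|g(t)|.
\]
Let $p,q\in[\kl,\ku]$ be the quotients \eqref{ratio} for $i$ and $j$. Then
\begin{equation}\label{split}
g(t+1)=q\,g(t)+(p-q)\,d_i(t).
\end{equation}
The last term has modulus at most $\min\{1-q,q\}\,|g(t)|$, so $g(t+1)$ lies between $0$ and $g(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (a) holds, then $x(t)=u(t)$. Constancy of the digraph gives (vi), and monotonicity gives (vii).

Conversely, assume (vi) and (vii). Of the three intervals
\[
(-\infty,-r_i),\qquad[-r_i,r_i],\qquad(r_i,\infty),
\]
let $I_{ij}$ be the one that contains $z_j-z_i$. By (i) and (ii), it also contains $y_j-y_i$. It suffices to prove that
\begin{equation}\label{goal}
u_j(t)-u_i(t)\in I_{ij}\quad\text{for all $i,j$ and $t\ge1$.}
\end{equation}
Indeed, \eqref{goal} gives $G_r(u(t))=G$. Hence $u$ solves \eqref{system}, so $x=u$, and the convergence is monotonic by Lemma~\ref{lem:monotone}(a).

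1. \emph{$i$ and $j$ are open-minded and in one WCC.} By Lemma~\ref{lem:monotone}(b), $u_j(t)-u_i(t)$ lies between $y_j-y_i$ and $z_j-z_i$.

2. \emph{$j$ is in a closed-minded component $C$.} For all $l\in C$ we have $y_l-y_i\in I_{il}=I_{ij}$. Averaging over $l$ gives $z_j-y_i\in I_{ij}$. By Lemma~\ref{lem:monotone}(a), $u_j(t)-u_i(t)=z_j-u_i(t)$ lies between $z_j-y_i$ and $z_j-z_i$.

In the remaining cases $j\notin\N_i$. We take $I_{ij}=(r_i,\infty)$, the other possibility being its mirror image.

3. \emph{$i$ is closed-minded and $j$ is open-minded.} By (ii), $y_j$ exceeds every opinion in the component of $i$, and hence their mean $z_i$. So $u_j(1)>z_i=u_i(1)$ by (iii), and (vi) improves this to $u_j(1)>z_i+r_i$. Now \eqref{goal} follows, since $u_i(t)=z_i$ and $u_j(t)$ lies between $u_j(1)$ and $z_j$.

4. \emph{$i$ and $j$ are open-minded and in different WCC's.} Take $c$ from Proposition~\ref{prop:closed}(c). Case~3 for $(c,j)$ and case~2 for $(i,c)$ give $u_j(t)>u_c(t)>u_i(t)+r_i$.
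\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criteria}]
Let $i$ be in a closed-minded component $C$, and let $j$ be any agent. Under (vi$'$) we have $y_j-z_i\in I_{ij}$: either $z_i=y_i$, or $y_j-y_l\in I_{lj}=I_{ij}$ for all $l\in C$ and we average over $l$. By (iii), $u_j(1)-u_i(1)=u_j(1)-z_i$ lies between $y_j-z_i$ and $z_j-z_i$, hence in $I_{ij}$. This proves (vi).

Let $i$ be open-minded with $\Delta_i=0$. By (iii) and \eqref{recursion}, the $\Delta_j$ of its open-minded children sum to zero, so by (vii$'$) they all vanish. Induction on $t$ in \eqref{recursion} now gives $d_i(t)=0$ for all such $i$ simultaneously. This proves (vii), and Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
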